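# The price of a faster scrambling

Claude

*Autonomous unpublished manuscript*

Nested uniform scrambling of $n=b^m$ van der Corput points is never worse than crude Monte Carlo, and has variance $O(n^{-3})$ for smooth integrands. Striped matrix scrambling converges faster, but can be $n$ times worse than Monte Carlo. This paper asks how much of the worst case must be given up to gain speed. Fix a prime base $b$ and allow at most $1+\epsilon$ times the nested uniform variance on every square integrable function, where $0\le\epsilon\le1$. In dimension 1, the best variance that a scramble can guarantee over a Sobolev ball of integer order $\alpha\ge2$ has exact order $n^{-3}(1+\epsilon n)^{2-2\alpha}$. For periodic integrands and $\epsilon\to0$ we find the asymptotic constant. The least $\epsilon$ that permits exact integration of univariate polynomials of fixed degree $p$ is asymptotic to $p^2/n$. If components may be scrambled dependently, the order of the variance persists in any fixed dimension, up to logarithmic factors, for digital nets with bounded $t$ and a stratified first component.

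Categories and Subject Descriptors: G.1.4 [**Numerical Analysis**]: Quadrature and Numerical Differentiation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Minimax variance, Quasi-Monte Carlo, Scrambled nets, Stratified sampling

## 1. INTRODUCTION

This paper relates two measures of the quality of a scramble: its variance on smooth integrands and its variance on the least favorable ones. We show that neither can be optimized without harming the other, and we find the rate of exchange between them.

Let $f\in L^2[0,1)^d$ have integral $I$ and variance $\sigma^2$. We estimate $I$ by $\hat I=(1/n)\sum_{i=0}^{n-1}f(x_i)$, where the $x_i$ are scrambled versions of given points $a_i$. Crude Monte Carlo would have variance $\sigma^2/n$.

Owen [2003] compares several scrambles of the first $n=2^m$ van der Corput points. The nested uniform scramble of Owen [1995] has variance at most $\sigma^2/n$ for all $f$, and $O(n^{-3})$ for smooth $f$. Affine striped matrix (ASM) scrambling improves the rate to $O(n^{-4})$, but its worst case variance is $\sigma^2$. Was some such loss unavoidable, and if so, how much?

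Later work has concentrated on the rate. Owen [2008] combines scrambling with the local antithetic sampling of Haber [1967]. For integrands of mixed smoothness $\alpha$ and any $\delta>0$, Dick [2011] obtains variance $O(n^{-2\alpha-1+\delta})$ by interlacing digits. Following Pan and Owen [2023], Pan [2024] obtains that mean squared error for all $\alpha$ at once by taking medians. Optimal rates for rules not based on nets appear in Krieg and Novak [2017] and Chopin and Gerber [2024]. These results do not say what rate is compatible with a prescribed worst case.

Say that a scramble has *excess* at most $\epsilon$ if its variance never exceeds $1+\epsilon$ times that of nested uniform scrambling. Let $b$ be prime, $n=b^m$, $0\le\epsilon\le1$, and let $\alpha\ge2$ be an integer. For the van der Corput points in base $b$, we prove that the smallest variance such a scramble can guarantee on the Sobolev unit ball of order $\alpha$ is within constant factors of
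$$n^{-3}(1+\epsilon n)^{-2(\alpha-1)}.\tag{1}$$
Thus an excess of order $1/n$ cannot improve the rate, while any fixed positive excess is enough for $n^{-2\alpha-1}$. For periodic $f$ with $\int (f^{(\alpha)})^2\le1$, we find the minimax variance to within a factor $1+o(1)$ whenever $n\to\infty$ and $\epsilon\to0$. If also $\epsilon n\to\infty$, it is asymptotic to
$$\frac1{12n^3}\left(\frac{2\alpha-2}{(2\alpha-1)\pi\epsilon n}\right)^{2\alpha-2}.\tag{2}$$
Exact integration of polynomials of fixed degree $p$ costs an excess of $(p^2+o(1))/n$. Finally, for fixed $t$ and $d$, the order (1) holds up to a power of $\log n$ for every digital $(t,m,d)$-net whose first component is a $(0,m,1)$-net. That includes the nets of Sobol' and Faure. Here the smoothness is mixed, and the components are scrambled dependently.

The closest analogue of our question is in experimental design, where balancing covariates worsens the worst case [Kallus 2018; Harshaw et al. 2024]. Our lower bounds use the trace argument from that literature, and the weights behind (2) have the form found by Pinsker [1980]. The main difficulty is to attain the bounds with exactly uniform points while controlling all of $L^2$. We condition an independent sample and adjust its margins, in the spirit of Hájek's [1964] rejective sampling. For $d>1$ we condition a matrix scramble on the absence of certain dual vectors. Pan [2024] uses that conditioning to analyze medians, and for fixed $\epsilon$ the rate $n^{-2\alpha-1+\delta}$ is implicit in his proof. What we add there is the dependence on $\epsilon$ and the lower bound that goes with it.

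Section 2 defines scrambles and their excess, and shows that no scramble dominates the nested uniform one. Section 3 begins with the example $f(x)=x$ and then proves the results above. Section 4 lists some problems that remain.

## 2. SCRAMBLES AND THEIR EXCESS

Throughout, $b$ is prime, $\alpha\ge2$ is an integer, $\beta=\alpha-1$, and $\iota=\sqrt{-1}$. Nets have $n=b^m$ points with $m\ge1$. The $L^2$ norm is $\|\cdot\|$, and
$$\|f\|_\alpha^2=\sum_{j\in\{0,\dots,\alpha\}^d}\|\partial^jf\|^2 .$$
Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $\epsilon$ or $f$.

### 2.1 General scrambles

A nested permutation of $[0,1)$ sends the base $b$ digits $a_k$ of a point to $x_k=\pi_{a_1\dots a_{k-1}}(a_k)$, where each $\pi$ permutes $\mathbb Z_b=\{0,\dots,b-1\}$.

*Definition 2.1.* A *scramble* of $[0,1)^d$ applies a random nested permutation to each component, in such a way that every point has a $U[0,1)^d$ image. The joint distribution of the permutations is otherwise arbitrary.

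Scrambles preserve the net property and make $\hat I$ unbiased. Nested uniform, positional uniform and affine matrix scrambles all qualify. Write $V(f)=E|\hat I-I|^2$, and write $V_0(f)$ for its value under nested uniform scrambling, where the permutations are independent and uniform. If a scramble is chosen at random from a family, then its $V$ is the average over the family.

*Definition 2.2.* The *excess* of a scramble on a point set is the least $\epsilon\ge0$ such that $V(f)\le(1+\epsilon)V_0(f)$ for all $f\in L^2[0,1)^d$.

PROPOSITION 2.3. *For any finite point set in $[0,1)^d$, a scramble with excess $0$ has $V(f)=V_0(f)$ for all $f\in L^2$.*

**Proof:** Nested uniform scrambling is Haar measure on the group of componentwise nested permutations. Let $G$ have that distribution, independently of the given scramble. Then $E\,V(f\circ G)=V_0(f)$, and $V_0(f\circ G)=V_0(f)$ for every $G$. Since $V\le V_0$, it follows that $V(f\circ G)=V_0(f)$ with probability one. If $f$ depends on finitely many digits, then $f\circ G=f$ with positive probability, so $V(f)=V_0(f)$. Such $f$ are dense in $L^2$, and both quadratic forms are bounded by $\|f\|^2$. □

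### 2.2 Stratified samples

Let $S_i=[i/n,(i+1)/n)$ have center $c_i$. Put $u_i(x)=\sqrt{12}\,n(x-c_i)$ on $S_i$ and $u_i=0$ elsewhere. Let $Qf$ be the result of subtracting from $f$ its mean within each $S_i$.

*Definition 2.4.* A *stratified sample* is a random vector $(X_0,\dots,X_{n-1})$ with $X_i$ uniform on $S_i$. The $X_i$ may be dependent.

A scrambled $(0,m,1)$-net, once sorted, is a stratified sample. Conversely, every stratified sample of size $b^m$ comes from a scramble of the van der Corput points $\{i/n\}$. Apply an independent uniform digital shift to the first $m$ digits. Then, for a point that has landed in $S_i$, add the digits of $nX_i-i$ to the remaining digits, modulo $b$.

Nested uniform scrambling makes the $X_i$ independent, so $V_0(f)=\|Qf\|^2/n$. Every stratified sample has $V(f)=V(Qf)$. In this setting, excess at most $\epsilon$ is therefore equivalent to
$$V(f)\le(1+\epsilon)\sigma^2/n\quad\text{for all } f\in L^2 .$$
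Binary ASM scrambling has excess $n-1$. All stratified samples have the same mean squared $L^2$ discrepancy [Owen 2003], so that criterion detects none of the one dimensional effects below.

## 3. VARIANCE UNDER A WORST CASE CONSTRAINT

For a stratified sample with excess at most $\epsilon$, the quadratic form
$$D(f)=(1+\epsilon)\|Qf\|^2-nV(f)$$
satisfies $0\le D(f)\le(1+\epsilon)\|f\|^2$. The functions $e_i=\sqrt n\,u_i$ are orthonormal. Each involves only one sample point, so $nV(e_i)=1$ and $D(e_i)=\epsilon$. Taking a trace shows that
$$\sum_kD(v_k)\le\epsilon n\tag{3}$$
for any orthonormal functions $v_k$ in the span of the $e_i$.

### 3.1 Example

ASM scrambling integrates $f(x)=x$ without error. The same can be done with excess $1/(n-1)$, and with no less.

PROPOSITION 3.1. *Let $f(x)=x$. Among scrambles of the first $n=b^m$ van der Corput points with excess at most $\epsilon$, the least value of $V(f)$ is*
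$$\frac{(1-(n-1)\epsilon)_+}{12n^3}.$$

**Proof:** Here $Qf=v_0/(\sqrt{12}\,n)$ with $v_0=n^{-1/2}\sum_ie_i$. By (3), $nV(v_0)\ge1+\epsilon-\epsilon n$, which gives the lower bound.

To attain it, identify $i$ with a vector in $\mathbb Z_b^m$. Let the $k$th digit of $nX_i-i$ be $z_k\cdot i+s_k$, with $z_k$ uniform on $\mathbb Z_b^m\setminus\{0\}$ and $s_k$ uniform on $\mathbb Z_b$, all independent. Every digit is balanced, so $V(f)=0$.

For a general integrand, condition on the $z_k$. The variance is then the sum of the squared moduli of its Walsh coefficients over those nonconstant Walsh functions that are constant on the sample. A Walsh function can have this property only if it involves a digit beyond the $m$th. Given the other vectors, the $z_k$ for that digit must then take one specified value, which has probability at most $1/(n-1)$. The variance is therefore at most $n/(n-1)$ times $V_0$. Use this scramble with probability $\min(1,(n-1)\epsilon)$ and nested uniform scrambling otherwise. □

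### 3.2 Lower bounds

Let $V^*$ be the supremum of $V(f)$ over $f$ in the periodic Sobolev space of order $\alpha$ with $\|f^{(\alpha)}\|\le1$. For $\kappa\ge0$, let $K(\kappa)$ be the unique $K\ge1$ with
$$\sum_{k\in\mathbb Z\setminus\{0\}}\bigl(1-|k/K|^{2\beta}\bigr)_+=\kappa.\tag{4}$$
This function is continuous, $K(0)=1$, and $K(\kappa)\sim\kappa(2\beta+1)/(4\beta)$ as $\kappa\to\infty$.

LEMMA 3.2. *If $n\to\infty$ and $\epsilon\to0$, then stratified samples with excess at most $\epsilon$ have*
$$V^*\ge\frac{1-o(1)}{12n^3(2\pi K(\epsilon n))^{2\beta}}.$$

**Proof:** Write $K=K(\epsilon n)$, which is $o(n)$. Complex integrands may be used, since both $V$ and $\|f^{(\alpha)}\|^2$ add over real and imaginary parts. For $0<|k|\le K$, let $f_k(x)=e^{2\pi\iota kx}/(2\pi\iota k)$. By Taylor's theorem,
$$\sqrt{12}\,n\,Qf_k=v_k+O(K/n),\qquad v_k=n^{-1/2}\sum_ie^{2\pi\iota kc_i}e_i,$$
with the error measured in $L^2$. The $v_k$ are orthonormal and the form $nV$ is bounded by $1+\epsilon$. Hence
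$$12n^3V^*(2\pi k)^{2\beta}\ \ge\ 12n^3V(f_k)\ \ge\ 1-D(v_k)-O(K/n).$$
Put $s=\sum_{0<|k|\le K}|k/K|^{2\beta}$. By (4), the number of terms in this sum is $s+\epsilon n$. Summing the last display and using (3) gives
$$12n^3V^*(2\pi K)^{2\beta}s\ge s-O(K^2/n).$$
Since $s\ge cK$, the result follows. □

PROPOSITION 3.3. *Suppose that the first components of $a_0,\dots,a_{n-1}\in[0,1)^d$ form a $(0,m,1)$-net in base $b$. Every scramble with excess at most $\epsilon\le1$ has*
$$\sup_{\|f\|_\alpha\le1}V(f)\ge c\,n^{-3}(1+\epsilon n)^{-2\beta},$$
*where $c$ depends only on $\alpha$.*

**Proof:** Use periodic functions of the first component with mean zero. They satisfy $\|f\|_\alpha^2\le(\alpha+1)\|f^{(\alpha)}\|^2$, so it suffices to bound $V^*$. Lemma 3.2 does so for $n\ge n_0$ and $\epsilon\le\epsilon_0$, where $n_0$ and $\epsilon_0>0$ depend only on $\alpha$. In the remaining cases $n\le C(1+\epsilon n)$. Take $f(x)=\phi(nx)$ for a fixed nonzero smooth $\phi$ supported inside $(0,1)$. Only $X_0$ contributes to the variance, so $V(f)=cn^{-2}$, while $\|f^{(\alpha)}\|^2=Cn^{2\alpha-1}$. Thus $V^*\ge cn^{-3-2\beta}$. □

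### 3.3 Exact integration

We now construct stratified samples that integrate given functions without error. They will later be used in blocks, so we allow any large number $B$ of strata. The symbols $S_i$, $c_i$, $u_i$ and $Q$ then refer to those $B$ strata.

Let $g=(g_1,\dots,g_r)^T$ consist of real orthonormal functions in $C^1[0,1]$, and let $\psi'=g$. Write $\mu_i$ for the uniform distribution on $S_i$, and put
$$\ell_i=\frac{|g(c_i)|^2}B,\qquad\Sigma=\sum_i\mathrm{Cov}_{\mu_i}(\psi),\qquad y_i=\Sigma^{-1/2}\Bigl(\psi-\int\psi\,d\mu_i\Bigr).$$
Taylor's theorem gives $\Sigma=(12B)^{-1}(\mathrm{Id}+O(1/B))$. Therefore, on $S_i$,
$$y_i=B^{-1/2}g(c_i)u_i+O(B^{-3/2}).\tag{5}$$
Also $\int y_i\,d\mu_i=0$ and $\sum_i\int y_iy_i^Td\mu_i=\mathrm{Id}$. A sample integrates $\psi$ exactly if and only if $\sum_iy_i(X_i)=0$.

LEMMA 3.4. *For fixed $g$ and all large $B$, there is a stratified sample of size $B$ that integrates $\psi$ exactly with probability one and satisfies*
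$$\mathrm{Var}\Bigl(\sum_if(X_i)\Bigr)\le\sum_i\bigl(1+\ell_i+o(1/B)\bigr)\mathrm{Var}(f(X_i))\tag{6}$$
*for all $f\in L^2[0,1)$. The $o(1/B)$ term depends on neither $f$ nor $i$.*

**Proof:** We draw independent points from distributions $q_i\,d\mu_i$ and condition on $\sum_iy_i=0$. The densities $q_i$ are chosen to make the conditional margins uniform.

*Step 1: Fourier estimates.* Let $\mathcal Q$ be the set of complex valued $q=(q_i)$ with
$$\max_i\|q_i-1\|_\infty\le B^{-1/2},\qquad\int q_i\,d\mu_i=1,\qquad\sum_i\int y_iq_i\,d\mu_i=0 .$$
The estimates in this step are uniform over $\mathcal Q$. For $\tau\in\mathbb R^r$, put
$$\varphi_i(\tau)=\int e^{\iota\tau\cdot y_i}q_i\,d\mu_i,\qquad\Phi=\prod_i\varphi_i,\qquad Z=\int\Phi\,d\tau .$$
Let $T=\{|\tau|\le\delta\sqrt B\}$ for a small fixed $\delta>0$. We have $\int y_iq_i\,d\mu_i=O(1/B)$, these vectors sum to zero, and $\sum_i\int y_iy_i^Tq_i\,d\mu_i=\mathrm{Id}+O(B^{-1/2})$. So on $T$,
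$$\varphi_i=1+O\Bigl(\frac{|\tau|+|\tau|^2}B\Bigr),\qquad\log\Phi=-\frac{|\tau|^2}2+O\Bigl(\frac{|\tau|^2+|\tau|^3}{\sqrt B}\Bigr).\tag{7}$$
In particular $|\Phi|\le e^{-|\tau|^2/4}$ on $T$, if $\delta$ is small and $B$ is large.

To treat the complement of $T$, choose $z_1,\dots,z_r\in(0,1)$ with $\det(g(z_1),\dots,g(z_r))\ne0$. On a product of small disjoint intervals about these points, the map $(x_1,\dots,x_r)\mapsto\sum_s\psi(x_s)$ is injective, with Jacobian bounded away from zero. Form at least $cB$ disjoint groups of strata, each containing one stratum from each interval.

For such a group $G$, the image of $\prod_{i\in G}q_i\,d\mu_i$ under $\sqrt B\sum_{i\in G}y_i$ has a density bounded by $C$ and supported in a ball of radius $C$. By Plancherel's theorem, $\int|\prod_{i\in G}\varphi_i|^2d\tau\le CB^{r/2}$. The characteristic functions of probability densities with these two bounds are uniformly less than one in modulus outside a ball of radius $\delta$. Replacing $1$ by $q$ changes them by $O(B^{-1/2})$. Hence $|\prod_{i\in G}\varphi_i|\le1-c$ off $T$.

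Let $J$ contain at most two indices. Apply Cauchy–Schwarz to two groups that miss $J$, the bound $1-c$ to all other such groups, and $|\varphi_i|\le1+B^{-1/2}$ to the remaining factors. This gives
$$\int_{T^c}\prod_{i\notin J}|\varphi_i|\,d\tau=O(e^{-cB}).\tag{8}$$
Consequently $Z\to(2\pi)^{r/2}$. The function $w=1_T\Phi/Z$ has integral $1+O(e^{-cB})$. By dominated convergence, it tends to the standard normal density in $L^1((1+|\tau|)^kd\tau)$ for every $k$.

*Step 2: uniform margins.* Define
$$h_i(x)=Z^{-1}\int e^{\iota\tau\cdot y_i(x)}\prod_{j\ne i}\varphi_j\,d\tau,\qquad\Psi(q)_i=1+q_i(1-h_i).$$
On $T$, we have $e^{\iota\tau\cdot y_i}/\varphi_i=1+\iota\tau\cdot y_i+O((1+|\tau|)^2/B)$. Since $\int\tau w\,d\tau\to0$, equation (8) shows that $h_i=1+o(B^{-1/2})$. Therefore
$$\max_i\|\Psi(q)_i-1\|_\infty=o(B^{-1/2}).\tag{9}$$
Moreover $\int q_ih_i\,d\mu_i=1$. Both $\Phi$ and $\nabla\Phi$ are integrable by (8), so
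$$\sum_i\int y_iq_ih_i\,d\mu_i=-\iota Z^{-1}\int\nabla\Phi\,d\tau=0.$$
Thus $\Psi$ maps $\mathcal Q$ into its convex subset $\mathcal Q'$ where $\max_i\|q_i-1\|_\infty\le B^{-1/2}/2$.

The quantities $Z$ and $Zh_i$ are multilinear in the $q_j$, so $\Psi$ is holomorphic along complex lines in $\mathcal Q$. Cauchy's estimate on discs of radius $B^{-1/2}/2$, together with (9), shows that $\Psi$ has Lipschitz constant $o(1)$ on $\mathcal Q'$. It maps real $q$ to real $q$. It therefore has a real fixed point, which we use from now on. This point satisfies $q_ih_i=1$ and $q_i=1+o(B^{-1/2})>0$.

Let $\nu$ be a weak limit point, as $s\to0$, of the probability measures proportional to
$$\exp\Bigl(-\Bigl|\sum_iy_i\Bigr|^2\big/2s^2\Bigr)\prod_iq_i\,d\mu_i$$
on the product of the closed strata. Write the Gaussian factor as a Fourier integral. The normalizing constant is then seen to be of order $s^r$, so $\nu$ is supported on $\sum_iy_i=0$. By (8) and dominated convergence, for continuous $f_i$ and $|J|\le2$,
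$$E_\nu\prod_{i\in J}f_i(X_i)=Z^{-1}\int\prod_{i\in J}F_i\prod_{i\notin J}\varphi_i\,d\tau,\qquad F_i=\int f_ie^{\iota\tau\cdot y_i}q_i\,d\mu_i.\tag{10}$$
The $i$th margin of $\nu$ is thus $q_ih_i\,d\mu_i=d\mu_i$. Equation (10) now extends to $f_i\in L^2(\mu_i)$ by continuity.

*Step 3: the variance.* We may take $f$ real. Let $f_i$ be the restriction of $Qf$ to $S_i$, with norm taken in $L^2(\mu_i)$, and scale so that $\sum_i\|f_i\|^2=1$. Put
$$\eta_i=\int f_iq_i\,d\mu_i,\qquad\gamma_i=\int f_iy_i\,d\mu_i,\qquad H_i=\int f_iy_iy_i^Td\mu_i,$$
and let $\eta$, $\gamma$ and $H$ be their sums over $i$. Then $\eta_i=o(B^{-1/2})\|f_i\|$ and $H=O(B^{-1/2})$.

Suppose first that $\gamma=0$. On $T$, put $A_i=F_i/\varphi_i$. Expanding the exponential, and using (7) and $q_i=1+o(B^{-1/2})$, we find
$$A_i=\eta_i+\iota\tau\cdot\gamma_i-\tfrac12\tau^TH_i\tau+o(1/B)(1+|\tau|)^3\|f_i\|.$$
Since $\sum_i\|f_i\|\le\sqrt B$,
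$$\sum_iA_i=\eta-\tfrac12\tau^TH\tau+o(B^{-1/2})(1+|\tau|)^3.$$
Now $E_\nu\sum_if_i(X_i)=0$. By (8) and (10), integrating the last display against $w$ gives $\eta=\frac12\mathrm{tr}\,H+o(B^{-1/2})$. For standard normal $\tau$, the variance of $\tau^TH\tau$ is $2\,\mathrm{tr}\,H^2$. Using (8) and (10) again,
$$\begin{aligned}\sum_{i\ne j}E_\nu f_i(X_i)f_j(X_j)&=\int\Bigl[\Bigl(\sum_iA_i\Bigr)^2-\sum_iA_i^2\Bigr]w\,d\tau+o(1/B)\\&=\tfrac12\mathrm{tr}\,H^2+\sum_i|\gamma_i|^2+o(1/B).\end{aligned}\tag{11}$$

Let $\xi_i=\int f_iu_i\,d\mu_i$ and $\zeta_i=\int f_iu_i^2\,d\mu_i$. By (5), $\sum_i|\gamma_i|^2=\sum_i\ell_i\xi_i^2+O(B^{-2})$, and
$$\mathrm{tr}\,H^2=\sum_{i,j}\zeta_i\zeta_j\frac{(g(c_i)\cdot g(c_j))^2}{B^2}+O(B^{-2})\le\sum_i\ell_i\zeta_i^2+O(B^{-2}).$$
The inequality uses $2\zeta_i\zeta_j\le\zeta_i^2+\zeta_j^2$ and $\sum_jg(c_j)g(c_j)^T/B=\mathrm{Id}+O(1/B)$. The functions $u_i$ and $\sqrt{5/4}\,(u_i^2-1)$ are orthonormal under $\mu_i$, so $\xi_i^2+\frac54\zeta_i^2\le\|f_i\|^2$. Thus (11) is at most $\sum_i\ell_i\|f_i\|^2+o(1/B)$, which proves (6) when $\gamma=0$.

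In general, apply that case to $\tilde f_i=f_i-\gamma\cdot y_i$. These functions have the same sum under $\nu$, and
$$\sum_i\|\tilde f_i\|^2=1-|\gamma|^2,\qquad\sum_i\ell_i\|\tilde f_i\|^2\le\sum_i\ell_i\|f_i\|^2+C|\gamma|/B.$$
Because $C|\gamma|/B-|\gamma|^2\le C^2/(4B^2)$, equation (6) follows. □

PROPOSITION 3.5. *Fix $g$ and $\psi$ as above and let $n=b^m\to\infty$. Among scrambles of the van der Corput points that integrate $\psi$ exactly with probability one, the infimum of the excess is*
$$\frac{\max_{0\le x\le1}|g(x)|^2+o(1)}n.$$
*For the polynomials of degree at most a fixed $p\ge1$, it is $(p^2+o(1))/n$.*

**Proof:** The upper bound is Lemma 3.4 with $B=n$. For the lower bound, fix $i$ and put $\gamma=\int u_iy_i\,d\mu_i$. By exactness, the variables $u_i(X_j)-\gamma\cdot y_j(X_j)$ sum over $j$ to $u_i(X_i)$, which has variance $1$. Their individual variances sum to $1-|\gamma|^2$. Hence $1\le(1+\epsilon)(1-|\gamma|^2)$, and so $\epsilon\ge|\gamma|^2=\ell_i+O(n^{-2})$. Now maximize over $i$.

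For polynomials, let $g$ consist of the normalized Legendre polynomials of degrees $0,\dots,p-1$. Then $|g|^2$ is largest at the endpoints, where it equals $\sum_{j<p}(2j+1)=p^2$. □

### 3.4 The sharp constant

Lemma 3.2 is attained by choosing at random how many functions to integrate exactly.

PROPOSITION 3.6. *Let $n=b^m\to\infty$ and $\epsilon\to0$. Over scrambles of the van der Corput points with excess at most $\epsilon$,*
$$\inf V^*\sim\frac1{12n^3(2\pi K(\epsilon n))^{2\beta}}.$$
*If also $\epsilon n\to\infty$, this is asymptotic to* (2).

**Proof:** Only the upper bound remains. We use two orthonormal systems of smooth functions $g_j$. Each comes with numbers $0\le\lambda_1\le\lambda_2\le\cdots$ such that
$$f'=\sum_j\theta_jg_j,\qquad\|f^{(\alpha)}\|^2=\sum_j\lambda_j\theta_j^2.\tag{12}$$
The first consists of $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$ for $k\ge1$, each with $\lambda=(2\pi k)^{2\beta}$. It satisfies (12) for periodic $f$. The second consists of the eigenfunctions of $(-1)^\beta d^{2\beta}/dx^{2\beta}$ with natural boundary conditions. It satisfies (12) whenever $\|f\|_\alpha<\infty$, and it has $\lambda_j\sim(\pi j)^{2\beta}$ [Kolmogorov 1936].

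For either system, fix $\Lambda>0$ and draw a bounded random integer $r$ with $\Pr(r\ge j)=(1-\lambda_j/\Lambda)_+$. Apply Lemma 3.4 to $g_1,\dots,g_r$, or sample independently if $r=0$. The resulting mixture satisfies (6) with $\ell_i$ replaced by
$$\bar\ell_i=\frac1B\sum_j(1-\lambda_j/\Lambda)_+\,g_j(c_i)^2 .$$

Given $r$, exactness lets us replace $f$ by a function $\phi$ with $\phi'=\sum_{j>r}\theta_jg_j$. Every term with $\lambda_j=0$ has been removed, so $\|\phi'\|$ and $\|\phi^{(\alpha)}\|$ are at most $C\|f^{(\alpha)}\|$. By interpolation, so is $\|\phi''\|$. Within each stratum, subtract from $\phi$ a linear function with the same average slope, and apply Poincaré's inequality twice to the remainder. This gives
$$\|Q\phi\|\le\frac{\|\phi'\|}{\sqrt{12}\,B}+\frac{\|\phi''\|}{\pi^2B^2}.$$
Also $E\|\phi'\|^2=\sum_j\min(1,\lambda_j/\Lambda)\theta_j^2\le\|f^{(\alpha)}\|^2/\Lambda$. Thus (6) yields, uniformly over $f$ satisfying (12),
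$$\mathrm{Var}\Bigl(\sum_if(X_i)\Bigr)\le\frac{1+o(1)}{12B\Lambda}\|f^{(\alpha)}\|^2.\tag{13}$$

By passing to subsequences, we may assume that $\epsilon n\to\kappa\in[0,\infty]$.

Suppose that $\kappa<\infty$. Use the first system, with $B=n$ and $\Lambda=(2\pi K')^{2\beta}$. If $\kappa=0$, take $K'=1$, so that $r=0$ and the excess is zero. If $\kappa>0$, take $1\le K'<K(\kappa)$. Then $n\bar\ell_i$ is the left side of (4) at $K'$, which is less than $\kappa$, so the excess is eventually below $\epsilon$. By (13), $V^*\le(1+o(1))/(12n^3\Lambda)$. Now let $K'\to K(\kappa)$.

Suppose instead that $\kappa=\infty$. Use the second system, and put $R=E(r)$ and $N=\lfloor\epsilon n/(R+1)\rfloor$. Regard $[0,1)$ as a circle, and cut its $n$ strata into $N$ arcs whose sizes differ by at most one. These sizes are $B\sim n/N\to\infty$. Rotate the arcs by a uniformly chosen multiple of $1/n$, and place an independent rescaled copy of the mixture in each.

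Within an arc, $\sum_i\bar\ell_i=R+o(1)$. Averaging (6) over the rotation shows that the excess is at most $N(R+o(1))/n$, which is eventually below $\epsilon$. Rescaling an arc to $[0,1)$ multiplies $\int(f^{(\alpha)})^2$ by $(B/n)^{2\alpha-1}$. Summing (13) over the arcs and dividing by $n^2$ therefore gives
$$V^*\le\frac{1+o(1)}{12n^3\Lambda N^{2\beta}}=\frac{1+o(1)}{12n^3}\Bigl(\frac{R+1}{\Lambda^{1/(2\beta)}\epsilon n}\Bigr)^{2\beta}.$$
As $\Lambda\to\infty$, the eigenvalue asymptotics give $(R+1)/\Lambda^{1/(2\beta)}\to2\beta/((2\beta+1)\pi)$. This proves (2), which agrees with the stated formula by the asymptotics of $K$. □

### 3.5 Digital nets

The order (1) can be reached by matrix scrambling, without periodicity and without knowing $\alpha$.

A digital $(t,m,d)$-net has digit vectors $C_1i,\dots,C_di$ for $i\in\mathbb Z_b^m$. Whenever $\sum_s\rho_s\le m-t$, the first $\rho_s$ rows of the matrices $C_s$, taken together, are linearly independent. The affine scramble of Matoušek [1998] multiplies the digits of component $s$ by a lower triangular matrix $M_s$ and adds a uniform digital shift. The entries of the $M_s$ are independent and uniform, subject to a nonzero diagonal. Pairs of points then have the same distribution as under nested uniform scrambling, so the variance is $V_0$.

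Walsh functions are indexed by $d$-tuples $k$ of finitely supported digit vectors $k_s$. Let $\rho(k_s)$ be the position of the last nonzero digit, with $\rho(0)=0$, and put $\rho(k)=\sum_s\rho(k_s)$. Call $k$ *dual* if $\sum_sk_s^TM_sC_s=0$. For any distribution of the matrices, averaging over the shift gives
$$V(f)=\sum_{k\ne0}\Pr(k\text{ is dual})\,|\hat f(k)|^2.\tag{14}$$

Under Matoušek's distribution, $k_s^TM_s$ is uniform among vectors whose last nonzero digit is in position $\rho(k_s)$. A nonzero $k$ with $\rho(k)\le m-t$ is therefore never dual. For $\rho(k)>m-t$, the rows of the $C_s$ that receive independent uniform coefficients have rank at least $m-t-d$. So, for every $k\ne0$,
$$\Pr(k\text{ is dual})\le b^{t+d}/n.\tag{15}$$

We need a small set of indices that carries most of the variance of every smooth function. The use of integer partitions in counting them follows Pan and Owen [2023].

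LEMMA 3.7. *Let $0\le m'\le m$ and $-1\le r\le m'$ be integers. There is a set $W$ of nonzero indices, empty if $r=-1$, with $|W|\le C_0b^rm^{2(d-1)}$, such that for every integer $\alpha\ge2$,*
$$\sum_{k\notin W,\ \rho(k)>m'}|\hat f(k)|^2\le Cb^{-2m'-2\beta r}m^{3(d-1)}\|f\|_\alpha^2 .$$
*Here $C_0$ depends only on $b$ and $d$, and $C$ depends also on $\alpha$.*

**Proof:** A pattern $A=(A_1,\dots,A_d)$ is a tuple of finite sets of positive integers. Let $\#A$ be the number of its elements and $\omega(A)$ their sum. Put $\mathrm{top}(A)=\sum_s\max A_s$, with $\max\emptyset=0$.

For $j\in\{0,1,\dots\}^d$, write $|j|=\sum_sj_s$. Let $W(j,A)$ contain those $k$ for which the nonzero digits of each $k_s$ beyond position $j_s$ lie exactly at $j_s+A_s$. For fixed $j$ these sets partition the indices. The set $W(j,A)$ has $b^{|j|}(b-1)^{\#A}$ members, all with $\rho(k)\le|j|+\mathrm{top}(A)$.

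For integers $L\ge0$ and $v\ge1$,
$$\sum_{\mathrm{top}(A)>L,\ \omega(A)=L+v}(b-1)^{\#A}\le(L+1)^{d-1}e^{C\sqrt v},\tag{16}$$
where $C$ depends only on $b$ and $d$. Indeed, the maxima can be chosen in at most $v(L+v+1)^{d-1}$ ways. The other elements sum to less than $v$, so there are $O(\sqrt v)$ of them. They can be chosen in $e^{O(\sqrt v)}$ ways, by the standard bound on integer partitions.

Next, let $P$ be a polynomial of degree less than $\alpha$ in each variable on each $b$-adic box with sides $b^{-j_s}$. Then
$$\sum_{k\in W(j,A)}|\hat P(k)|^2\le Cb^{-2\omega(A)}\|P\|^2.\tag{17}$$
To see this, note that projection onto these Walsh functions acts separately in each box. By rescaling, equivalence of norms and taking products, it suffices to treat $P(x)=x^p$ on $[0,1)$ with $j=0$. Expand $(\sum_ax_ab^{-a})^p$. The projection annihilates every term that omits a digit in $A$, and the other terms sum to at most $Cb^{-\omega(A)}$.

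Let $P_l$ be the orthogonal projection onto piecewise polynomials of degree less than $\alpha$ on $b$-adic intervals of length $b^{-l}$, with $P_{-1}=0$. Then $f=\sum_j\Delta_jf$, where $\Delta_j=\bigotimes_s(P_{j_s}-P_{j_s-1})$. The usual approximation bound, applied in each variable, gives $\|\Delta_jf\|\le Cb^{-\alpha|j|}\|f\|_\alpha$.

For each $j$, write $L=m'-|j|$ and $u=(r-|j|)_+$. Define $W$ to be the union of the $W(j,A)$ with
$$|j|\le r,\qquad\mathrm{top}(A)>L,\qquad\omega(A)\le L+u^{3/2}.\tag{18}$$
By (16),
$$|W|\le(m+1)^{2(d-1)}\sum_{u\ge0}b^{r-u}u^{3/2}e^{Cu^{3/4}}\le C_0b^rm^{2(d-1)}.$$

An index $k\notin W$ with $\rho(k)>m'$ belongs to a set $W(j,A)$ with $\mathrm{top}(A)>L$ and $\omega(A)>L+u^{3/2}$. When $L\ge0$, equations (16) and (17) show that the part of $\Delta_jf$ on such indices has squared norm at most
$$Cm^{d-1}b^{-2\alpha|j|-2L}\sum_{v>u^{3/2}}b^{-2v}e^{C\sqrt v}\,\|f\|_\alpha^2\le Cm^{d-1}b^{-2m'-2\beta|j|-u^{3/2}}\|f\|_\alpha^2 .$$
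When $L<0$ we have $u=0$, and the right side already bounds $\|\Delta_jf\|^2$. Finally, $\sum_jb^{-\beta|j|-u^{3/2}/2}\le Cm^{d-1}b^{-\beta r}$. The triangle inequality completes the proof. □

PROPOSITION 3.8. *For every digital $(t,m,d)$-net in base $b$ and every $0\le\epsilon\le1$, there is an affine matrix scramble, with possibly dependent matrices, that has excess at most $\epsilon$ and satisfies*
$$V(f)\le Cn^{-3}(1+\epsilon n)^{-2(\alpha-1)}m^{(4\alpha-1)(d-1)}\|f\|_\alpha^2$$
*for all integers $\alpha\ge2$. The constant depends only on $\alpha$, $b$, $d$ and $t$. For the van der Corput sequence and fixed $\epsilon>0$, one scramble has these properties for all $m$ at once.*

**Proof:** Put $m'=m-t$. Let $r$ be the largest integer in $[0,m']$ with
$$C_0b^{r+t+d}m^{2(d-1)}\le\epsilon n/2,$$
or $r=-1$ if there is none. In either case $b^r\ge c(1+\epsilon n)m^{-2(d-1)}$. Take $W$ from Lemma 3.7, and condition Matoušek's matrices on the event that no $k\in W$ is dual. The shift is left uniform.

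By (15), this event has probability at least $1-\epsilon/2\ge1/(1+\epsilon)$. Conditioning therefore multiplies each probability in (14) by at most $1+\epsilon$, which bounds the excess. It also removes all terms with $k\in W$. The variance bound now follows from (14), (15) and Lemma 3.7.

For the van der Corput sequence, fix an integer $s\ge0$. Let $W_m$ be the set (18) for $m'=m$ and $r=\max(m-s,-1)$. Draw the rows of $M$ in order. Condition row $a$ so that, for every $m$, no $k\in W_m$ with $\rho(k)=a$ is dual for the first $b^m$ points.

Such a $k$ has $m<a\le m+u^{3/2}$. Given the earlier rows, it therefore rules out a fraction $b^{-m}$ of the choices for row $a$. For given $a$ and $u$, at most $u^{3/2}$ values of $m$ arise. By (16), the total fraction ruled out is at most
$$\sum_{u\ge0}u^3e^{Cu^{3/4}}b^{-s-u}=C_1b^{-s}.$$
Take the least $s$ for which this is at most $\epsilon/2$.

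At sample size $n=b^m$, each $k$ with $\rho(k)>m$ is now dual with probability at most $(1+\epsilon)/n$, by conditioning on the rows before row $\rho(k)$. No other nonzero $k$ is dual, and no member of $W_m$ is dual. Since $b^r\ge c(1+\epsilon n)$, equation (14) and Lemma 3.7 give both claims. □

Propositions 3.3 and 3.8 together prove (1).

## 4. CONCLUSIONS

No scramble dominates nested uniform scrambling, but improvements for smooth integrands can be inexpensive. For van der Corput points and $0\le\theta\le1$, an excess of $n^{-\theta}$ allows the variance rate $n^{-3-2(\alpha-1)(1-\theta)}$ over the Sobolev ball of order $\alpha$, and no better. In particular, the rate $n^{-4}$ for two derivatives needs an excess of only order $n^{-1/2}$, where binary ASM scrambling has excess $n-1$.

The scramble of Proposition 3.8 for a given $m$ can be generated by rejection. It takes at most $1+\epsilon$ attempts on average, with $O(\epsilon n)$ indices to test in each. The scrambles that attain the sharp constants are tailored to $n$, and we have not given an algorithm for sampling them.

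Several questions are left open. For $d>1$ our bounds differ by a power of $\log n$. Our construction also couples the $d$ matrices, and we do not know the best rate when the components must be scrambled independently. For $d=1$ the sharp constant is established only for periodic integrands and vanishing excess. In Proposition 3.5 the cost for polynomials is set at the endpoints, which suggests that the constant may be different without periodicity.
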